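# The Optimal Constant in the Averaging Time of Randomized Gossip on Large Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the asynchronous randomized gossip algorithm of Boyd, Ghosh, Prabhakar and Shah, who bounded its $\epsilon$-averaging time between $0.5$ and $3$ times $\log\epsilon^{-1}/\log\lambda_2^{-1}$. We show that the constant $3$ can be replaced by $1.6616\ldots+o(1)$ as the number of nodes $n\to\infty$ and $\epsilon\to0$, uniformly over connected networks. If the error is measured by its norm instead of its squared norm, the constant is $8/3+o(1)$. Complete graphs show that neither value can be lowered.**

**We then let $\epsilon\to0$ first and $n\to\infty$ second. In this limit we compute the constant exactly for regular graphs with uniform edge probabilities, except for expanders of bounded degree. We also show that the limiting constants of weighted networks fill the whole interval from $0.5$ to $1.6616\ldots$.**

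## I. Introduction

We consider $n\ge3$ nodes and a probability distribution $P_{ij}=P_{ji}$ on unordered pairs of distinct nodes. The pairs with $P_{ij}>0$ are the edges, and we assume that they form a connected graph. We call the graph together with $P$ a *network*.

Node $i$ starts with a real value $x_i(0)$. In each time slot an edge $\{i,j\}$ is drawn from $P$, independently of the past, and its endpoints replace their values by their mean. Thus $x(t+1)=W(t)x(t)$, where the $W(t)$ are i.i.d. copies of

$$W=I-bb^T,\qquad b=(e_i-e_j)/\sqrt2 .$$

Let $\lambda_2$ be the second largest eigenvalue of $\overline W=E[W]$, and put

$$\lambda=1-\lambda_2,\qquad \Lambda=\log\lambda_2^{-1}.$$

The error is $y(t)=x(t)-x_{\rm ave}\mathbf 1$, where $x_{\rm ave}$ is the mean of the initial values. Unsubscripted vector norms are Euclidean. For $\theta\in\{1,2\}$, the *$\epsilon$-averaging time* $T_\theta(\epsilon)$ is the least integer $T$ such that

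$$\Pr\left(\frac{\|y(t)\|^\theta}{\|x(0)\|^\theta}\ge\epsilon\right)\le\epsilon\quad\text{for all }t\ge T\text{ and }x(0)\ne0. \tag{1}$$

The definition in [BGPS04] has $\theta=2$, and the one in the journal version [BGPS06] has $\theta=1$. Theorem 2 of [BGPS04] states that

$$\frac{0.5\log\epsilon^{-1}}{\Lambda}\le T_2(\epsilon)\le\frac{3\log\epsilon^{-1}}{\Lambda}. \tag{2}$$

Markov's inequality for the second moment gives the upper constant $1+2/\theta$, which is $2$ for $T_2$ and $3$ for $T_1$.

In this paper we find the best constants for large networks. Define

$$g(p)=2-2^{2-p},\qquad c_\theta=\min_{p\ge3}\frac{1+p/\theta}{g(p)}. \tag{3}$$

For $\theta=1$ the minimizer is $p_1=3$. For $\theta=2$ it is the root $p_2=3.2038\ldots$ of $2^{p-1}=1+(p+2)\log2$. Hence

$$c_1=8/3,\qquad c_2=1.6616\ldots .$$

Our main result (Theorem 1) is that, on every network,

$$T_\theta(\epsilon)\le(c_\theta+o(1))\,\frac{\log\epsilon^{-1}}{\Lambda},$$

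where $o(1)$ depends only on $n$ and $\epsilon$ and vanishes as $n\to\infty$ and $\epsilon\to0$, at any relative speed. The complete graph shows that $c_\theta$ is optimal (Corollary 1). The restriction to large $n$ is needed, since on the triangle the constant for $T_1$ is exactly $3$.

The function $g$ has a simple origin. On a large complete graph, a nonzero value surrounded by zeros is split into two halves at rate $2/n\approx2\lambda$. A split multiplies its contribution to $\|y\|_p^p$ by $2^{1-p}$, so $E\|y\|_p^p$ decays at rate about $g(p)\lambda$. We prove that, for $p\ge3$, the $p$th moment of the error decays at least this fast, to first order, on every large network (Theorem 2).

We also compute the constant exactly, letting $\epsilon\to0$ and then $n\to\infty$, for two classes of networks (Theorem 3). Together they cover all regular graphs with uniform $P$ other than expanders of bounded degree.

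### A. Related Work

The upper constant $3$ of [BGPS06] is carried over to more general algorithms in [DKM+10] and [LR21]. We know of no earlier bound in terms of $\lambda_2$ with a constant below $1+2/\theta$.

The second moment is studied in [FZ08], [AL12] and [MSW24]. Its decay rate $\Lambda$ is attained on the complete graph (see [CQS23]), so a better second-moment bound cannot lower the constant. On random regular graphs, [CQS26] shows that the second moment is governed by one of two competing mechanisms, depending on the degree. A similar competition appears for higher moments in Theorem 3. Higher moments of general randomized linear iterations are bounded in [ACH+25].

Averaging on the complete graph is treated as a splitting process in [CDSZ22], and $g$ is a standard exponent of such processes [Ber06]. That paper, like [MSW24] and [YZ26], mainly concerns the $\ell^1$ error, which leads to a different problem.

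For a *fixed* threshold, [BXMS13] shows that the probability of a large error decays at a rate given by the minimum cut. In (1) the threshold and the probability shrink together. To handle this we use a large deviation formula (Lemma 2), which we include as a tool. It adapts a connecting argument of Feng [Fen09]; see [Ser19] for large deviations of products of invertible matrices.

### B. Organization

In §II we relate the averaging time to the moments of the error. In §III we prove the upper bound. In §IV we compute the exact constant for two classes of networks. In §V we deduce optimality, and discuss regular graphs and the choice of $P$.

## II. Moments and the averaging time

### A. Moment exponents

Let $L=I-\overline W=E[bb^T]$ and $J=\mathbf 1\mathbf 1^T/n$. The least eigenvalue of $L$ on $\mathbf 1^\perp$ is $\lambda$. Since $L$ has trace $1$, we have $\lambda\le1/(n-1)$, so $\Lambda=\lambda(1+O(1/n))$. Let $\mu$ be the minimum, over cuts, of the total probability of the edges in the cut. Then $\mu\le2/n$.

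Neither $\|y(t)\|$ nor $\|y(t)\|_\infty$ ever increases. Also $\|Wy\|^2=\|y\|^2-(b^Ty)^2$, so

$$E\|y(t)\|^2\le\lambda_2^t\|y(0)\|^2,\qquad \sum_{t\ge0}E[y(t)^TLy(t)]\le\|y(0)\|^2. \tag{4}$$

Since $\|y(0)\|\le\|x(0)\|$, it suffices in (1) to consider unit vectors $x(0)=y(0)\perp\mathbf 1$. For $p>0$ let $m_p(t)$ be the supremum of $E\|y(t)\|^p$ over these vectors. By Markov's inequality,

$$m_p(t)\le\epsilon^{1+p/\theta}\quad\Longrightarrow\quad T_\theta(\epsilon)\le t. \tag{5}$$

The sequence $m_p(t)$ is submultiplicative. Hence

$$\gamma(p)=-\lim_{t\to\infty}\frac1t\log m_p(t)$$

exists, and $m_p(t)\ge e^{-\gamma(p)t}$ for all $t$.

*Lemma 1:* The function $\gamma$ is positive, nondecreasing and concave, and $\gamma(p)/p$ is nonincreasing. Moreover,

$$\gamma(p)\le\max\{p,1\}\Lambda,\qquad \gamma(p)\le\log\frac1{1-\mu},\qquad \Lambda\le\gamma(2)\le\log\frac{n-1}{n-2}.$$

*Proof:* Monotonicity follows from $\|y(t)\|\le1$. Concavity and the claim about $\gamma(p)/p$ follow from Hölder's inequality. The bound $\gamma(2)\ge\Lambda$ is (4), and positivity follows from it.

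If $y(0)$ is a unit eigenvector for $\lambda_2$, then $E\|y(t)\|\ge\|Ey(t)\|=\lambda_2^t$. So $\gamma(1)\le\Lambda$, which gives the first bound. For the second, take $y(0)$ constant on each side of a minimum cut. It does not change until an edge of the cut is drawn.

For the last bound, the map $\mathcal T(X)=E[WXW]$ is an average of orthogonal projections for the trace inner product, so it is positive semidefinite. With $\Pi=I-J$ we have $\langle\Pi,\Pi\rangle=n-1$ and $\langle\Pi,\mathcal T\Pi\rangle=n-2$. Jensen's inequality gives

$$(n-1)\Big(\frac{n-2}{n-1}\Big)^t\le\langle\Pi,\mathcal T^t\Pi\rangle=E\|W(t-1)\cdots W(0)\Pi\|_F^2\le(n-1)m_2(t).\qquad ■$$

### B. The limit of high accuracy

*Lemma 2:* On every network,

$$\tau_\theta:=\lim_{\epsilon\to0}\frac{T_\theta(\epsilon)}{\log\epsilon^{-1}}=\inf_{p>0}\frac{1+p/\theta}{\gamma(p)}. \tag{6}$$

In particular, $\Lambda\tau_\theta\ge1/\theta$.

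*Proof:* Call the infimum $\tau$. Lemma 1 gives $\Lambda\tau\ge1/\theta$, and (5) shows that the upper limit is at most $\tau$. It remains to bound the lower limit. All matrices below act on $\mathbf 1^\perp$.

Let $z\perp\mathbf 1$ be nonzero. Consider the span of the vectors $Kz$, where $K$ runs over nonempty products of possible values of $W$. The span is nonzero, because $Wz=0$ only if $z$ is parallel to $b$, and there are at least two edges. It is invariant under the transpositions $2W-I$, hence under all permutations. Permutations act irreducibly on $\mathbf 1^\perp$, so the span is $\mathbf 1^\perp$.

By compactness there are therefore $\ell\ge1$ and $c>0$ with the following property. For all unit vectors $z,w\perp\mathbf 1$, some product $K$ of at most $\ell$ factors has $|w^TKz|\ge c$. Since $W^2=W$, we may take exactly $\ell$ factors. Taking $w$ to be a top right singular vector of a matrix $B$, we get

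$$\|BKz\|\ge c\|B\|\|z\|.$$

Each such product has probability at least some fixed $c'>0$.

Divide time into $k$ stages, each made of $\ell$ slots followed by $N$ slots. Let $B_r$ be the product of the last $N$ matrices of stage $r$. Condition on $B_1,\dots,B_k$, and apply the property above in each stage in turn. For a unit vector $y(0)$ we obtain, with conditional probability at least $(c')^k$,

$$\|y(k(N+\ell))\|\ge c^k\prod_{r=1}^k\|B_r\|.$$

The variables $\xi_r=\theta\log\|B_r\|$ are i.i.d. and take finitely many values. By the definition of $\tau$,

$$Ee^{q\xi_1}\ge m_{q\theta}(N)\ge e^{-\gamma(q\theta)N}\ge e^{-(1+q)N/\tau}\qquad(q>0).$$

Cramér's theorem [DZ98, §2.2] says that, for real $a$,

$$\frac1k\log\Pr(\xi_1+\dots+\xi_k\ge ka)\to\inf_{q>0}\big(\log Ee^{q\xi_1}-qa\big).$$

A possible value $-\infty$ is handled by conditioning on all the $\xi_r$ being finite. For $a=-N/\tau$ the right side is at least $-N/\tau$. Hence there is a constant $C$, independent of $N$, such that for large $k$

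$$\Pr\Big(\|y(k(N+\ell))\|^\theta\ge e^{-k(N/\tau+C)}\Big)\ge e^{-k(N/\tau+C)}.$$

Thus $T_\theta(\epsilon)>k(N+\ell)$ whenever $\epsilon<e^{-k(N/\tau+C)}$. The lower limit is at least $(N+\ell)/(N/\tau+C)$, which tends to $\tau$ as $N\to\infty$. ■

## III. Upper bound on the averaging time

*Theorem 1:* There is an absolute constant $C$ such that, for every network on $n\ge3$ nodes, $\theta\in\{1,2\}$ and $0<\epsilon\le1/2$,

$$T_\theta(\epsilon)\le\frac{(c_\theta+Cn^{-1/34})\log\epsilon^{-1}+C\log\log(3/\epsilon)}{\log\lambda_2^{-1}}.$$

We have not tried to optimize the error terms, and the one in $n$ is crude. The theorem follows from a moment bound.

*Theorem 2:* Let $p\ge3$ and $n^{-2^{1-p}/(p+4)}\le\eta\le1$. On every network on $n\ge3$ nodes, for all $t\ge0$,

$$m_p(t)\le3\eta^{-1-p/2}\exp\Big(-\big(g(p)-p2^{p-2}\eta\big)\lambda t\Big).$$

The proof separates two situations. If no entry of $y$ is comparable to $\|y\|$, each step changes $\|y\|$ only slightly, and $\|y\|^p$ decays at rate at least about $p\lambda/2$. Large entries are controlled by a potential that dominates a multiple of $\|y\|_p^p$ and decays at rate $g(p)\lambda$.

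Throughout this section $p\ge3$ and $\alpha=2^{1-p}$, so that $g(p)=2(1-\alpha)$. By concavity, $g(p)\le p/2$, with strict inequality for $p>3$.

### A. A potential for the large entries

*Lemma 3:* For all real $u,v$,

$$\big||u+v|^p-|u|^p-|v|^p\big|\le(2^{p-1}-1)\big(|u|^{p-1}|v|+|u||v|^{p-1}\big).$$

*Proof:* If $u,v$ have the same sign, we may assume that both are nonnegative. Then

$$(u+v)^p-u^p-v^p=p(p-1)uv\int_0^1\!\!\int_0^1(\xi u+\zeta v)^{p-2}\,d\xi\,d\zeta .$$

By convexity the integrand is at most $(\xi+\zeta)^{p-3}(\xi u^{p-2}+\zeta v^{p-2})$, with equality when $u=v$. Integrating gives the bound $Kuv(u^{p-2}+v^{p-2})$ for a constant $K$. Equality at $u=v=1$ shows that $K=2^{p-1}-1$.

If the signs differ and $|u|\ge|v|$, the left side of the claim is at most $p|u|^{p-1}|v|+|v|^p$. This suffices because $p\le2^{p-1}-1$. ■

Put $\beta=g(p)\lambda$, and define $S$ by $e^{-2\lambda S}=n^{-1/2}$, so that $e^{\beta S}=n^{(1-\alpha)/2}$. Let

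$$M=\alpha I+\alpha\beta\int_0^Se^{\beta r}e^{-2rL}\,dr,\qquad G(y)=\sum_{i,j}M_{ij}|y_i|^{p-1}|y_j|.$$

*Lemma 4:* For all $y\in\mathbf R^n$ we have $\alpha\|y\|_p^p\le G(y)\le2\|y\|^p$ and

$$E[G(Wy)]\le(1-\beta)G(y)+\lambda n^{-\alpha/2}\|y\|^p. \tag{7}$$

*Proof:* We first collect properties of $M$. It is symmetric and commutes with $L$. The off-diagonal entries of $-L$ are nonnegative, so $M-\alpha I$ has nonnegative entries. This gives the lower bound on $G$. Evaluating the integral against $2L-\beta I$ gives

$$2LM-2\alpha L=\beta M-\alpha\beta e^{\beta S}e^{-2SL}. \tag{8}$$

We have $\|e^{-2rL}-J\|=e^{-2\lambda r}$, and

$$\alpha\beta\int_0^Se^{(\beta-2\lambda)r}dr=(1-\alpha)(1-n^{-\alpha/2}),\qquad \alpha\beta\int_0^Se^{\beta r}dr\le\alpha n^{(1-\alpha)/2}. \tag{9}$$

Since $\alpha\le1/4$, it follows that

$$M_{ii}\le1-(1-\alpha)n^{-\alpha/2}+\alpha n^{-(1+\alpha)/2}\le1. \tag{10}$$

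Let $f_i=|y_i|$ and $F_i=f_i^{p-1}$, so that $G(y)=G(f)=F^TMf$. Because $p-1\ge2$, we have $\|F\|\le\|F\|_1\le\|y\|^{p-1}$. Also $\|f\|_1\le\sqrt n\|y\|$. Hence

$$F^Te^{-2rL}f\le(n^{-1/2}+e^{-2\lambda r})\|y\|^p. \tag{11}$$

Together with (9), this gives $G(y)\le(1+\alpha n^{-\alpha/2})\|y\|^p\le2\|y\|^p$.

We turn to (7). The entries of $Wf$ dominate the absolute values of those of $Wy$, so $G(Wy)\le G(Wf)$. Suppose that the edge $\{i,j\}$ is drawn, and write $u=f_i$, $v=f_j$ and $w=(u+v)/2$. The entrywise $(p-1)$th power of $Wf$ is $WF-\delta(e_i+e_j)$, where

$$\delta=\tfrac12(u^{p-1}+v^{p-1})-w^{p-1}\ge0.$$

Put $D=(b^TF)(b^Tf)=\frac12(u^{p-1}-v^{p-1})(u-v)\ge0$. Since $M$ has nonnegative entries,

$$b^TMb\le\tfrac12(M_{ii}+M_{jj}),\qquad (e_i+e_j)^TMWf\ge w(M_{ii}+M_{jj}).$$

Expanding $G(Wf)=(WF-\delta(e_i+e_j))^TMWf$, we obtain

$$G(Wf)\le G(f)-F^T(bb^TM+Mbb^T)f+(M_{ii}+M_{jj})(D/2-\delta w).$$

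With $X=u^{p-1}v+uv^{p-1}$, direct expansion and Lemma 3 give

$$D/2-\delta w=w^p-X/2\le\tfrac\alpha2(u^p+v^p-X)=\alpha D.$$

By (10), the last term in the bound on $G(Wf)$ is therefore at most $2\alpha D$. Now average over the edge, using $E[D]=F^TLf$, (8) and (11):

$$\begin{aligned}E[G(Wf)]&\le G(f)-F^T(2LM-2\alpha L)f\\&=(1-\beta)G(f)+\alpha\beta e^{\beta S}F^Te^{-2SL}f\\&\le(1-\beta)G(f)+2\alpha\beta n^{-\alpha/2}\|y\|^p.\end{aligned}$$

Finally, $2\alpha\beta=4\alpha(1-\alpha)\lambda\le\lambda$. ■

### B. Convergence of higher moments

*Proof of Theorem 2:* Let $q=p/2$. We claim that for every nonzero $y\perp\mathbf 1$,

$$E\|Wy\|^p\le(1-q\lambda+q^2\eta\lambda)\|y\|^p+q\lambda\alpha^{-1}\eta^{-q}G(y). \tag{12}$$

Since $\|Wy\|\le\|y\|$, this is immediate if $q\eta\ge1$. It is also immediate if $\|y\|_\infty^2>\eta\|y\|^2$, because then $\|y\|^p\le\alpha^{-1}\eta^{-q}G(y)$.

In the remaining case, the variable $u=(b^Ty)^2/\|y\|^2$ satisfies $u\le2\eta$ and $E[u]\ge\lambda$. Moreover,

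$$\|Wy\|^p/\|y\|^p=(1-u)^q\le1-qu+q^2u^2/2\le1-q(1-q\eta)u.$$

Taking expectations proves (12).

Define $H(y)=\|y\|^p+\eta^{-q-1}G(y)$. The assumption on $\eta$ says that $\eta^{-q-1}n^{-\alpha/2}\le\eta$. Combining (7) and (12), and using $q\lambda\ge\beta$, we get

$$E[H(Wy)]\le\big(1-\beta+(q^2+1)\eta\lambda\big)\|y\|^p+\big(1-\beta+q\alpha^{-1}\eta\lambda\big)\eta^{-q-1}G(y).$$

Since $q^2+1\le q/\alpha=p2^{p-2}$, the right side is at most $(1-\beta+p2^{p-2}\eta\lambda)H(y)$. For a unit vector, $H\le3\eta^{-q-1}$. Iterating proves the theorem. ■

### C. High probability bounds

*Proof of Theorem 1:* Take $p=p_\theta$ and

$$\eta=\max\{n^{-1/34},\,1/\log(3/\epsilon)\}.$$

This choice is allowed in Theorem 2, since $2^{1-p}/(p+4)\ge1/34$ for both values of $p$. If $p2^{p-2}\eta\le g(p)/2$, then Theorem 2 and (5) give

$$T_\theta(\epsilon)\le1+\frac{(c_\theta+C\eta)\log\epsilon^{-1}+C\log\eta^{-1}+C}{\lambda} \tag{13}$$

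for an absolute constant $C$. Otherwise $\eta$ is bounded below by an absolute constant, and (13) follows from (4) and (5) with the second moment.

To finish, use $\eta\log\epsilon^{-1}\le n^{-1/34}\log\epsilon^{-1}+1$, together with $\log\eta^{-1}\le\log\log(3/\epsilon)$ and $\Lambda=\lambda(1+O(1/n))$. ■

## IV. Exact averaging time

In this section we consider a sequence of networks with $n\to\infty$, satisfying one of the following conditions.

- **(A)** $\mu/\lambda\to\infty$.
- **(B)** $\sum_jP_{ij}=2/n$ for every $i$, $\ \kappa:=n\max_{i,j}P_{ij}\to0$, and $n\lambda\to s>0$.

Condition (B) says that all nodes are equally active, that no node relies much on one neighbour, and that the gap is of the largest possible order. It forces $s\le1$. For $s>0$ define

$$\Psi_\theta(s)=\min_{p\ge3}\frac{1+p/\theta}{\min\{p,\ g(p)/s\}}.$$

The function $\Psi_\theta$ is nondecreasing and $\Psi_\theta(s)/s$ is nonincreasing, so $\Psi_\theta$ is continuous. Taking $p=1/s$ shows that $\Psi_\theta(s)\to1/\theta$ as $s\to0$. Since $g(p)\le p/2$, we have $\Psi_\theta(s)=c_\theta s$ for $s\ge1/2$.

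*Theorem 3:* Let $\tau_\theta$ be the limit in (6). Under (A), $\Lambda\tau_\theta\to1/\theta$. Under (B), $\Lambda\tau_\theta\to\Psi_\theta(s)$.

For $\theta=2$, condition (A) is also necessary for $\Lambda\tau_2\to1/2$. Indeed, Lemmas 1 and 2 give $\Lambda\tau_2\ge\min\{1,\ \frac12+\Lambda/\log\frac1{1-\mu}\}$.

### A. Two estimates valid on every network

The first estimate says that the error is concentrated if no initial entry is large.

*Lemma 5:* For $p\ge2$ and $y(0)=y\perp\mathbf 1$,

$$E\|y(t)\|^p\le m_2(t)^{p/2}\|y\|^p+\sqrt2\,p\,\|y\|_\infty\|y\|^{p-1}.$$

*Proof:* Let $Z=\|y(t)\|^2$, and let $Z_r$ be its conditional expectation given the first $r$ slots. Then $Z_r=y(r)^TA_{t-r}y(r)$, where $A_k=E[\Phi_k^T\Phi_k]$ and $\Phi_k$ is a product of $k$ independent copies of $W$. Each $A_k$ is symmetric and doubly stochastic.

Write $A=A_{t-r-1}$, and let $b$ correspond to the edge drawn between times $r$ and $r+1$. Then

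$$\big|Z_{r+1}-y(r)^TAy(r)\big|=|b^Ty(r)|\,\big|b^TA(y(r)+y(r+1))\big|\le2\sqrt2\,\|y\|_\infty|b^Ty(r)|.$$

So the conditional variance of $Z_{r+1}$ is at most $8\|y\|_\infty^2\,y(r)^TLy(r)$. Summing over $r$ and using (4) gives $\operatorname{Var}Z\le8\|y\|_\infty^2\|y\|^2$. Since $0\le Z\le\|y\|^2$, we have

$$Z^{p/2}\le(EZ)^{p/2}+\tfrac p2\|y\|^{p-2}|Z-EZ|.$$

Taking expectations proves the lemma. ■

The second estimate is an inequality of Nash type.

*Lemma 6:* For $y\perp\mathbf 1$ and every integer $k\ge1$,

$$\|y\|_\infty\le k^{-1/2}\|y\|+(2k\,y^TLy/\mu)^{1/2}.$$

*Proof:* Order the nodes so that $y_1\ge\dots\ge y_n$. The edges from $\{1,\dots,r\}$ to its complement have total probability at least $\mu$. Hence

$$2y^TLy=\sum_{i<j}P_{ij}(y_i-y_j)^2\ge\mu\sum_r(y_r-y_{r+1})^2.$$

Let $l=\min\{k,n\}$. Since $y_n\le0$, we have $y_l\le k^{-1/2}\|y\|$. By Cauchy–Schwarz, $y_1-y_l\le(2k\,y^TLy/\mu)^{1/2}$. The same argument applies to $-y$. ■

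### B. Exact decay of the moments

Put $\phi(p)=p$ under (A), and $\phi(p)=\min\{p,g(p)/s\}$ under (B).

*Lemma 7:* Assume (A) or (B). Let $p\ge3$, and let $t=t_n$ satisfy $\lambda t\to\infty$.

(i) We have $\limsup\frac1{\lambda t}\log m_p(t)\le-\phi(p)$.

(ii) Assume (B), $p>3$ and $g(p)<sp$. If $y(0)$ is the unit vector in the direction of $e_1-\mathbf 1/n$, then $\liminf\frac1{\lambda t}\log E\|y(t)\|^p\ge-g(p)/s$.

*Proof:* Put $a^*=2$ under (A), and $a^*=\min\{2,1/s\}$ under (B).

*Step 1: the second moment.* We show that for each $0<a<a^*$ and all large $n$,

$$m_2(r)\le\frac2{2-a}e^{-a\lambda r}\quad\text{for all }r\ge0. \tag{14}$$

On $\mathbf 1^\perp$ define $Q=L(2L-a\lambda I)^{-1}=\psi(L/\lambda)$, where $\psi(u)=u/(2u-a)$. The eigenvalues of $Q$ lie in $[\frac12,\frac1{2-a}]$. If $b^TQb\le1$ for every edge, then

$$E[(Wy)^TQWy]\le y^T(Q-2LQ+L)y=(1-a\lambda)\,y^TQy,$$

and (14) follows. Now $b^TQb=\int\psi\,d\nu_b$, where $\nu_b$ is the spectral measure of $L/\lambda$ at $b$. This is a probability measure on $[1,\infty)$, where $\psi$ is bounded and continuous.

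Under (A), fix $K$. By Lemma 6, unit vectors $z\perp\mathbf 1$ with $z^TLz\le K\lambda$ satisfy $\|z\|_\infty\to0$ uniformly, and hence $b^Tz\to0$. So $\nu_b([1,K])\to0$, and $b^TQb\to1/2$ uniformly over the edges.

Under (B), view $P$ as a symmetric matrix with zero diagonal. Then $L=I/n-P/2$, and each column of $P$ has norm at most $\sqrt{2\kappa}/n$. Thus $\|(L-I/n)b\|\le\sqrt\kappa/n$, so $\nu_b$ concentrates at $1/s$, uniformly over the edges. Hence $b^TQb\to\psi(1/s)$, which is less than $1$ because $a<1/s$. This proves (14).

*Step 2: a recursion for the Euclidean norm.* Fix $0<a<a'<a^*$. Choose $h$ so large that

$$\Big(\frac2{2-a'}e^{-a'h}\Big)^{p/2}\le\frac\rho2,\qquad\text{where }\rho=e^{-aph/2}.$$

Let $N=\lceil h/\lambda\rceil$. For a unit vector $y(0)\perp\mathbf 1$ put

$$U_k=E\|y(kN)\|^p,\qquad V_k=E\|y(kN)\|_p^p\le U_k.$$

Apply Lemma 5 conditionally on $y(kN)$, then (14) with $a'$, and then Young's inequality. For large $n$ this gives

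$$U_{k+1}\le\rho U_k+CV_k, \tag{15}$$

where $C$ depends only on $p$ and $\rho$.

*Step 3: a recursion for the $\ell^p$ norm.* Put $\sigma=0$ under (A), and $\sigma=e^{-g(p)h/s}$ under (B). We claim that

$$|V_{k+1}-\sigma V_k|\le\delta_nU_k, \tag{16}$$

where $\delta_n\to0$ does not depend on $k$ or $y(0)$. By conditioning on $y(kN)$, it suffices to treat $k=0$.

Under (A), average Lemma 6 over the times $0,\dots,N-1$. Since $\|y(r)\|_\infty$ is nonincreasing, (4) gives

$$V_1\le E\|y(N)\|_\infty\le l^{-1/2}+(2l/(N\mu))^{1/2}\quad\text{for every integer }l\ge1.$$

As $N\mu\to\infty$, the claim follows.

Under (B), with $\alpha=2^{1-p}$, we have

$$E\|Wy\|_p^p=\Big(1-\frac{g(p)}n\Big)\|y\|_p^p+\alpha\sum_{i<j}P_{ij}\big(|y_i+y_j|^p-|y_i|^p-|y_j|^p\big).$$

By Lemma 3 and the bound on the columns of $P$, the last term is at most

$$(1-\alpha)\sum_i|y_i|^{p-1}\sum_jP_{ij}|y_j|\le\frac{g(p)}n\sqrt\kappa\,\|y\|^p$$

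in absolute value. Iterating gives $|V_1-(1-g(p)/n)^NV_0|\le\sqrt\kappa$. Since $(1-g(p)/n)^N\to\sigma$, the claim follows.

*Step 4: proof of (i).* Fix $\zeta>0$ and let $R=C/\zeta$. For large $n$, (15) and (16) give

$$U_{k+1}+RV_{k+1}\le(\max\{\rho,\sigma\}+\zeta)(U_k+RV_k).$$

So $m_p(kN)\le(1+R)(\max\{\rho,\sigma\}+\zeta)^k$. Take $k=\lfloor t/N\rfloor\sim\lambda t/h$. Let $n\to\infty$, then $\zeta\to0$, and then $a\to a^*$. Under (A) the resulting rate is $p$. Under (B) it is $\min\{p,\ p/(2s),\ g(p)/s\}$, which equals $\phi(p)$ because $g(p)\le p/2$.

*Step 5: proof of (ii).* Here $g(p)/s<a^*p/2$, so we can choose $a$ with $\rho<\sigma$. Fix $R\ge2$ with $\rho+C/R<\sigma$. For large $n$ we have $V_0\ge(1-1/n)^{p/2}\ge1/2$, so $U_0\le RV_0$. If $U_k\le RV_k$, then (15) and (16) give, for large $n$,

$$V_{k+1}\ge(\sigma-R\delta_n)V_k,\qquad U_{k+1}\le R(\rho+C/R)V_k\le RV_{k+1}.$$

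By induction, $U_k\ge V_k\ge\frac12(\sigma-R\delta_n)^k$ for all $k$. Take $k=\lceil t/N\rceil$ and use that the norm is nonincreasing. ■

### C. Analysis of the averaging time

*Proof of Theorem 3:* We first show that $\gamma(p)/\lambda\to\phi(p)$ for $p\ge3$. The lower bound follows from Lemma 7(i) and $m_p(t)\ge e^{-\gamma(p)t}$.

If $\phi(p)=p$, the upper bound is in Lemma 1. If $\phi(p)<p$ and $p>3$, apply Lemma 7(ii) with $t_n$ so large that $-t^{-1}\log m_p(t)=\gamma(p)+o(\lambda)$. The case $p=3$ follows because $\gamma$ is nondecreasing and $\phi$ is continuous.

By (6), $\limsup\Lambda\tau_\theta\le\inf_{p\ge3}(1+p/\theta)/\phi(p)$. Under (A) this infimum is $1/\theta$, which is also a lower bound by Lemma 2.

Under (B) the infimum is $\Psi_\theta(s)$, and we must prove the matching lower bound. By monotonicity, $\gamma/\lambda\to\phi$ uniformly on compact subsets of $[3,\infty)$. Large $p$ do not affect the infimum in (6), since Lemma 1 gives $\gamma(p)/\lambda\le2/s+o(1)$ uniformly in $p$.

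It remains to treat $p\le3$. Put $\omega=\min\{1,1/(2s)\}$. Then $\gamma(3)/\lambda\to3\omega$, and Lemma 1 gives $\gamma(2)/\lambda\le2\omega+o(1)$. For $2\le p\le3$ we have $\gamma(p)\le p\gamma(2)/2$. For $p\le2$, concavity gives

$$\gamma(p)\le(3-p)\gamma(2)-(2-p)\gamma(3).$$

So $\gamma(p)/\lambda\le\omega p+o(1)$ uniformly on $(0,3]$. The infimum of $\lambda(1+p/\theta)/\gamma(p)$ over this interval is therefore at least

$$\frac{1+3/\theta}{3\omega}-o(1)\ge\Psi_\theta(s)-o(1).\qquad ■$$

## V. Optimality and consequences

### A. The range of the constant

*Corollary 1:* The limit points of $\Lambda\tau_\theta$, over sequences of networks with $n\to\infty$, form exactly the interval $[1/\theta,c_\theta]$. Complete graphs with uniform $P$ attain $c_\theta$.

*Proof:* Lemma 2 and Theorem 1 show that all limit points lie in the interval. Complete graphs have $\lambda=1/(n-1)$ and satisfy (B) with $s=1$, and $\Psi_\theta(1)=c_\theta$.

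For $0<s\le1$ and even $n$, split the nodes into two halves. Let $P_{ij}$ be proportional to $2-s$ within a half and to $s$ across. Then $\lambda=s/(n-2+s)$, and (B) holds. The values $\Psi_\theta(s)$ cover $(1/\theta,c_\theta]$, and the set of limit points is closed. ■

So both the constant $c_\theta$ in Theorem 1 and the constant $0.5$ in (2) are optimal.

The term depending on $n$ in Theorem 1 cannot be dropped. Consider the triangle with uniform $P$, where $\Lambda=\log2$. After the first slot, each slot leaves $\|y\|$ unchanged with probability $1/3$ and halves it otherwise. Thus

$$\gamma(p)=-\log\big(\tfrac13+\tfrac23\,2^{-p}\big).$$

The tangent to this concave function at $p=2$ is $(1+p)\Lambda/3$. By (6), $\Lambda\tau_1=3$.

### B. Regular graphs

For a $d$-regular graph with uniform $P$, the number $s_n=n\lambda$ is the spectral gap of the simple random walk. The condition $d/s_n\to\infty$ says that no subsequence has both bounded degree and gap bounded away from zero.

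*Corollary 2:* For any sequence of connected $d$-regular graphs with uniform $P$ and $d/s_n\to\infty$,

$$\Lambda\tau_\theta=\Psi_\theta(s_n)+o(1).$$

*Proof:* We have $n\to\infty$ and $\kappa=2/d$. Passing to a subsequence, assume that $s_n\to s$ and that $d$ either is bounded or tends to infinity. If $s>0$, then $d\to\infty$ and (B) holds.

If $s=0$, we verify (A). For bounded $d$, use $\mu/\lambda\ge2/(ds_n)$. For $d\to\infty$, consider a set of $k\le n/2$ nodes. If $k\le d/2$, at least $d/2$ edges leave it, so its cut has probability at least $1/n=\lambda/s_n$. If $k>d/2$, evaluating $L$ on its indicator vector shows that its cut has probability at least $2\lambda k(1-k/n)\ge\lambda d/2$. Hence $\mu/\lambda\to\infty$. ■

### C. Choosing the edge probabilities

The semidefinite program of [BGPS04] minimizes $\lambda_2$ over distributions on a given graph. By Theorem 1 and Lemma 2, its solution has $\tau_2$ within a factor $2c_2+o(1)<3.33$ of the best possible as $n\to\infty$. The bounds (2) guarantee a factor $6$.

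On the other hand, under (B) there is no first-order gain from raising $s$ above $1/2$. For $T_2$ we can prove this without any restriction on the order of the limits.

*Corollary 3:* Assume (B) with $s\ge1/2$. For every sequence $\epsilon=\epsilon_n\to0$,

$$T_2(\epsilon)=(c_2+o(1))\,n\log\epsilon^{-1}.$$

In particular, this holds on complete graphs with uniform $P$.

*Proof:* For $p>3$ we have $g(p)<p/2\le sp$, so both parts of Lemma 7 apply and $\phi(p)=g(p)/s$. Fix $0<\zeta<1$. Lemma 7(i) with $p=p_2$, together with (5), gives $T_2(\epsilon)\le\lceil(1+\zeta)c_2n\log\epsilon^{-1}\rceil$ for large $n$.

For the lower bound, let $t=\lfloor(1-\zeta)c_2n\log\epsilon^{-1}\rfloor$ and $r=t/n$. Take $y(0)$ as in Lemma 7(ii), and put $Z=-\log\|y(t)\|$. Then

$$r^{-1}\log Ee^{-pZ}\to-g(p)\quad\text{for every }p>3.$$

Consider the probability measure with density proportional to $e^{-p_2Z}$. Chernoff's bound, with exponents on either side of $p_2$, shows that $Z/r\to g'(p_2)$ in probability under this measure. Changing back to the original measure gives, for each $\xi>0$,

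$$\Pr\big(Z\le(g'(p_2)+\xi)r\big)\ge\exp\big(-r\,(g(p_2)-p_2g'(p_2)+p_2\xi+o(1))\big).$$

The first-order condition in (3) says that

$$2g'(p_2)=g(p_2)-p_2g'(p_2)=1/c_2.$$

For small $\xi$ and large $n$ we therefore have $\Pr(\|y(t)\|^2\ge\epsilon)>\epsilon$, and so $T_2(\epsilon)>t$. ■

## VI. Conclusion

We have determined the best constants relating the averaging time of randomized gossip to $\lambda_2$ on large networks at high accuracy. They are $1/2$ and $1.6616\ldots$ for the squared error, and $1$ and $8/3$ for the error itself. The upper constant comes from a sharp bound on moments of order at least three, for which the complete graph is extremal. In the limit $\epsilon\to0$ followed by $n\to\infty$, we have also found the exact constant on regular graphs with uniform edge probabilities, other than expanders of bounded degree.

For those expanders we have no closed form. The true size of the finite-$n$ correction in Theorem 1 also remains open.
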